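# Optimal rate exponents for the estimation of joint probabilities of convex and lower sets for negatively associated samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly stationary, negatively associated sequence $\{X_n,n\ge1\}$ in $[0,1]$, with no restriction on its covariances. The distribution function of $(X_1,X_{k+1})$ is known to be estimable at nearly the rate $n^{-1/2}$. We study how far this extends from quadrants to other sets. Suppose that the pair has a density bounded by a given $M>1$. The probability of a convex body $K\subsetneq[0,1]^2$ then has minimax rate $n^{-1/2}$ if $K$ is order-convex, and $n^{-1/4}$ in every other case. For $d\ge2$ equally spaced terms, with the same bound on their joint density, the optimal exponents of uniform convergence over half-spaces, convex sets, lower sets and convex lower sets are $1/4$, $2/(d+6)$, $1/(d+1)$ and $2/(d+3)$. The histogram estimator attains them, and no estimator improves them, in the mean or almost surely. If only the marginal density is bounded, no rate can be guaranteed for estimating $\Pr(X_1<X_{k+1})$.

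*Key words and phrases:* Convex set, empirical measure, histogram estimator, minimax rate, negative association, stationarity.

## 1 Introduction, definitions and assumptions

Fix integers $k\ge1$ and $d\ge2$. For a stationary sequence $\{X_n,n\ge1\}$, let $P$ be the common law of the vectors
$$\mathbf X_i=(X_i,X_{i+k},\dots,X_{i+(d-1)k}).$$
For $d=2$, Henriques and Oliveira [5] estimated the distribution function of $P$ under positive association. Jabbari and Azarnoosh [7] treated negative association. They obtained the uniform strong rate $O(n^{-\gamma})$ for every $\gamma<1/2$, with no hypothesis on the covariances. On quadrants, then, negatively associated samples have the same exponent as independent ones.

Many features of $P$ involve other sets. The distribution of the increment $X_{k+1}-X_1$ requires half-planes, and the isotropic discrepancy requires all convex sets. Such classes are well understood for independent observations; see Stute [12], Wright [13] and Dudley [2]. Under dependence, Garg and Dewan [3] handle kernels of bounded Hardy–Krause variation for associated sequences, and Gnewuch, Wnuk and Hebbinghaus [4] bound the discrepancy over boxes for negatively dependent sampling schemes. The deterministic inequality of Niederreiter and Wills [9] turns the exponent $1/2$ for boxes into $1/(2d)$ for convex sets. We know of no earlier result showing that negative association forces a polynomial loss for these classes. Here we prove that it does, and we find the exact exponents.

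Throughout, $I=[0,1]$, vectors are ordered coordinatewise, "increasing" is meant in the weak sense, and all sets and functions are Borel. A family of random variables is *negatively associated* (NA) if any two bounded increasing functions of disjoint finite subfamilies have nonpositive covariance. Increasing functions of disjoint subfamilies of an NA family are again NA (Joag-Dev and Proschan [8]).

A set is *upper* if its indicator is increasing, and *lower* if its complement is upper. A set $K$ is *order-convex* if $x\le z\le y$ and $x,y\in K$ imply $z\in K$. A *convex body* is a compact convex set with nonempty interior. We consider four classes of closed subsets of $I^d$: the intersections $\mathcal H$ of half-spaces with $I^d$, the convex sets $\mathcal C$, the lower sets $\mathcal L$, and $\mathcal C\cap\mathcal L$.

For $n\ge2dk$ put $n'=n-(d-1)k$. The histogram estimator of $P$ is
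$$\hat P_n(K)=\frac1{n'}\sum_{i=1}^{n'}1_K(\mathbf X_i).$$
We fix $M>1$ and use two assumptions.

**(A).** The sequence $\{X_n,n\ge1\}$ is strictly stationary and NA, it takes values in $I$, and $X_1$ has a density bounded by $M$.

**(B).** Assumption (A) holds, and $\mathbf X_1$ has a density bounded by $M$.

Apart from the normalization of the range, (A) is the assumption of [7]. For a class $\mathcal K$ write $\|T-P\|_{\mathcal K}=\sup_{K\in\mathcal K}|T(K)-P(K)|$ and
$$R_n(\mathcal K)=\inf_{T_n}\ \sup_{\text{(B)}}\ E\|T_n-P\|_{\mathcal K}.$$
The infimum is over all estimators based on $X_1,\dots,X_n$. Expectations of suprema are outer expectations where necessary.

Our first conclusion concerns a single convex body $K\subsetneq I^2$. The risk $R_n(\{K\})$ has order $n^{-1/2}$ when $K$ is order-convex, and order $n^{-1/4}$ otherwise. Our second conclusion is that $R_n(\mathcal K)$ has order $n^{-\gamma(\mathcal K)}$, with $\gamma$ as follows.

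| $\mathcal K$ | $\gamma(\mathcal K)$ under (B) | Exponent for independent vectors [2, 12] |
|---|---|---|
| $\mathcal H$ | $1/4$ | $1/2$ |
| $\mathcal C$ | $2/(d+6)$ | $\min\{1/2,\ 2/(d+1)\}$ |
| $\mathcal L$ | $1/(d+1)$ | $1/d$ |
| $\mathcal C\cap\mathcal L$ | $2/(d+3)$ | $\min\{1/2,\ 2/(d+1)\}$ |

For $\mathcal H$, and for $\mathcal C$ when $d=2$, our upper and lower bounds differ by a factor $(\log n)^{1/4}$. In all other cases they agree up to constants. The same exponents are optimal for almost sure convergence. We also show that (B) cannot be replaced by (A), even for a single half-plane.

The lower bounds rest on a geometric observation. Perturb a planar density by a bounded oscillation across a rising strip of width $\delta$. A set whose boundary runs along the strip changes its probability by order $\delta$. The boundary of an upper set can only cross the strip, so its probability changes by $O(\delta^2)$. We show that such a perturbation can persist, with a random amplitude, for about $\delta^{-4}$ steps of a stationary NA sequence.

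Section 2 contains an exponential inequality and the construction of these sequences. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 discusses the scope of the results.

## 2 Auxiliary results

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,k,M$ and on fixed geometric data, but not on $n$ or on the law of the sequence.

Let $\mathcal D$ be the set of differences of two increasing functions from $I^d$ to $[0,1]$.

**Lemma 2.1.** *Suppose (A) holds and $\mathcal F\subset\mathcal D$ is finite. For every $t\ge0$,*
$$\Pr\Big(\max_{f\in\mathcal F}|(\hat P_n-P)f|>C\sqrt{\frac{\log(4|\mathcal F|)+t}{n}}\Big)\le e^{-t}.$$

**Proof.** We use Hoeffding's splitting argument [6]. Sort the indices $i\le n'$ into $d$ classes according to $\lfloor(i-1)/k\rfloor\bmod d$. Within a class, the vectors $\mathbf X_i$ involve disjoint sets of variables. If $f:I^d\to[0,1]$ is increasing, the $f(\mathbf X_i)$ in a class are therefore NA. The moment generating function of their sum is then at most the product of the individual ones. Hölder's inequality and Hoeffding's lemma give, for all real $\lambda$,
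$$E\exp\Big(\lambda\sum_{i\le n'}(f(\mathbf X_i)-Pf)\Big)\le\exp(d\,n'\lambda^2/8).$$
Hence $\Pr(|(\hat P_n-P)f|>x)\le2e^{-2n'x^2/d}$. A union bound over $2|\mathcal F|$ increasing functions finishes the proof. ∎

In [7] the overlapping summands are themselves treated as NA, which fails even for independent $X_i$. The splitting above repairs that step.

We turn to the construction. Put $h(t)=2t-1$ and, for $A\subset\{1,\dots,d\}$,
$$H_A(x)=\sum_{a\in A}h(x_a),\qquad Q_A(x)=\sum_{a,b\in A,\ a<b}h(x_a)h(x_b).$$
For functions on $I^A$ write $\langle f,u\rangle=\int fu$ and $[f]_A=\langle f,H_A\rangle$. The subscript is omitted when $A=\{1,\dots,d\}$.

Fix $\alpha\in(0,1/2)$, and put $D=[\alpha,1-\alpha]^d$ and $C_0=\alpha^{-2d}$. Call a bounded function $\psi$ on $I^d$ *balanced* if it vanishes off $D$ and $\int_0^1\psi\,dx_a=0$ almost everywhere, for each $a$.

**Lemma 2.2.** *Let $f$ be bounded and increasing on $I^A$.*

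*(i) We have $[f]_A\ge0$ and $|\langle f,Q_A\rangle|\le d[f]_A$.*

*(ii) Let $A=\{1,\dots,d\}$. If $\psi_1,\dots,\psi_J$ are balanced and $\sum_j(\int_U\psi_j)^2\le L^2$ for all upper sets $U$, then $\sum_j\langle f,\psi_j\rangle^2\le C_0^2L^2[f]^2$.*

*(iii) Let $A$ and its complement $B$ be nonempty, let $g$ be bounded and increasing on $I^B$, and let $\psi$ be balanced. Then $|\langle f\otimes g,\psi\rangle|\le C_0^2\|\psi\|_1[f]_A[g]_B$.*

**Proof.** Integrating first in $x_a$ shows that $\langle f,h(x_a)\rangle\ge0$ and $\langle f,h(x_a)(1\pm h(x_b))\rangle\ge0$ for $b\ne a$. Summation gives (i).

Up to an additive constant, $f$ is an integral of indicators of upper sets, and so is $g$. By Minkowski's inequality it suffices to prove (ii) and (iii) for such indicators.

Let $U\subset I^A$ be an upper set. On a line parallel to an axis, $1_U$ is the indicator of an interval with endpoints $t$ and $1$. Its integral against $h$ is $t(1-t)$, which is also its variance. The Efron–Stein inequality therefore gives
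$$[1_U]_A\ge|U|(1-|U|).$$
If $1_U$ is not constant on $[\alpha,1-\alpha]^A$, then $U$ contains $[1-\alpha,1]^A$ and misses $[0,\alpha]^A$. In that case $C_0[1_U]_A\ge1$. This proves (ii) and (iii) when the indicators involved are nonconstant on their inner cubes. If one of them is constant there, the left-hand side vanishes because the functions $\psi,\psi_j$ are balanced. ∎

For an integer $N\ge2$, an *$N$-system* is a family $(\psi_0;\psi_1,\dots,\psi_J)$ of balanced functions, with $J\ge1$, such that
$$\sum_{j=1}^J|\psi_j|\le1+\psi_0,\qquad \sum_{j=1}^J\Big(\int_U\psi_j\Big)^2\le\frac1N\quad\text{for all upper sets }U.\tag{1}$$
The system is *flat* if $\psi_0=0$.

Take finitely or countably many systems, the $\ell$th being an $N_\ell$-system $(\psi_{\ell0};\psi_{\ell1},\dots,\psi_{\ell J_\ell})$. Take also weights $w_\ell>0$ with $\sum w_\ell\le1$, and parameters $\mu_{\ell j}\in[-1,1]$. Put $r_\ell=1-1/N_\ell$. Let $\theta$ and the $\xi_{\ell j}$ be independent centered stationary Gaussian sequences on $\mathbb Z$, of variance one, such that for $m\ne m'$
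$$\operatorname{Cov}(\xi_{\ell j}(m),\xi_{\ell j}(m'))=r_\ell^{|m-m'|},\qquad \operatorname{Cov}(\theta(m),\theta(m'))=-\sum_\ell\frac{w_\ell}{2N_\ell}r_\ell^{|m-m'|}.\tag{2}$$
The sequence $\theta$ exists because the absolute off-diagonal entries in each row of its covariance matrix sum to at most one. We call $\omega=(\theta,\xi)$ the *environment*. Set
$$\zeta_m=\sum_\ell w_\ell\Big(\psi_{\ell0}+\sum_{j\ge1}\sin(\xi_{\ell j}(m)+\mu_{\ell j})\,\psi_{\ell j}\Big).$$
Each bracket is at least $-1$ and has integral zero. The series thus converges in $L^1$, with $\zeta_m\ge-1$ and $\|\zeta_m\|_1\le2$. If all the systems are flat, then $|\zeta_m|\le1$.

Let $0<\rho\le1/(9d^2)$ and $\varepsilon=\rho/(8C_0^2)$, and let $\chi=\cosh^{-2}$ be the derivative of $\tanh$. Then
$$p_m=1-\rho Q+\rho\tanh(\theta(m))\,H+\varepsilon\chi(\theta(m))\,\zeta_m\tag{3}$$
is a probability density on $I^d$. It is a perturbed Farlie–Gumbel–Morgenstern density. Given $\omega$, let the blocks $V^{(m)}=(V^{(m)}_1,\dots,V^{(m)}_d)$, $m\in\mathbb Z$, be independent with densities $p_m$.

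**Lemma 2.3.** *The family $\{V_a^{(m)}:m\in\mathbb Z,\ 1\le a\le d\}$ is NA.*

**Proof.** We adapt the interpolation used for Gaussian vectors in [8, 10]. By convergence in $L^1$, we may truncate the series defining $\zeta_m$ while keeping $\theta$ unchanged.

Consider finitely many blocks. Partition the coordinates of block $m$ into sets $A_m$ and $B_m$, and call the block *split* if both are nonempty. Let $f$ and $g$ be bounded increasing functions of all the $A$-coordinates and all the $B$-coordinates, respectively. We must show that $Efg\le Ef\,Eg$.

Write $p_{m,A}$ for the marginal of $p_m$ on $I^A$. For a proper subset $A$,
$$p_{m,A}=1+e_A,\qquad e_A=\rho\tanh(\theta(m))H_A-\rho Q_A,\tag{4}$$
which does not involve $\xi$. For $s\in[0,1]$ and environments $\omega,\tilde\omega$, put
$$\pi_m=p_{m,A_m}(\omega)\otimes p_{m,B_m}(\tilde\omega)-\frac{s\rho}2H_{A_m}H_{B_m},\qquad \Phi(s,\omega,\tilde\omega)=\int fg\prod_m\pi_m .$$
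Each $\pi_m$ is nonnegative, since $|e_A|\le\rho d^2\le1/9$ and $\rho|H_AH_B|\le1/9$.

*Step 1: $E(fg\mid\omega)\le\Phi(1,\omega,\omega)$.* Take $s=1$ and $\tilde\omega=\omega$. For an unsplit block, $\pi_m=p_m$. For a block split into $A$ and $B$,
$$p_m-\pi_m=-\frac\rho2H_AH_B-e_Ae_B+\varepsilon\chi(\theta(m))\zeta_m.$$
Freeze the variables of all other blocks. By Lemma 2.2 (i) and (iii), the integral of $fg$ against this difference is at most
$$\Big(-\frac\rho2+(d+1)^2\rho^2+2\varepsilon C_0^2\Big)[f]_A[g]_B\le0.$$
We may thus replace $p_m$ by $\pi_m$, one block at a time, without decreasing the integral.

*Step 2: interpolation.* Let $\Sigma$ be the covariance matrix of the finitely many coordinates of $\omega$ in use. Let $(\omega,\tilde\omega)$ be centered Gaussian, with marginal covariances $\Sigma$ and cross-covariance $s\Sigma$. Put $F(s)=E\Phi(s,\omega,\tilde\omega)$. Then $F(0)=Ef\,Eg$, and $F(1)\ge Efg$ by Step 1. The function $\Phi$ is smooth with bounded derivatives, so Gaussian integration by parts gives
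$$F'(s)=E\Big[\partial_s\Phi+\sum_{u,v}\Sigma_{uv}\,\partial_{\omega_u}\partial_{\tilde\omega_v}\Phi\Big].\tag{5}$$
We show that the expression in brackets is nonpositive.

First collect the terms in which $u$ and $v$ belong to the same block $m$, together with the part of $\partial_s\Phi$ that comes from $\pi_m$. For an unsplit block these terms vanish. For a split block, freeze the other blocks. By (4), their sum is
$$\Big(-\frac\rho2+\rho^2\chi(\theta(m))\chi(\tilde\theta(m))\Big)[f]_{A_m}[g]_{B_m}\le0.$$
This is then integrated against a nonnegative weight.

Next collect the terms in which $u$ belongs to block $m$ and $v$ to block $m'\ne m$. They vanish unless $A=A_m$ and $B=B_{m'}$ are nonempty. Freeze every variable except the $A$-coordinates of block $m$ and the $B$-coordinates of block $m'$. The frozen variables again carry a nonnegative weight. Since $|\chi'|\le2\chi$ and $\|\zeta_m\|_1\le2$, Lemma 2.2 and (1) give
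$$\langle f,\partial_{\theta(m)}p_{m,A}\rangle\ge(\rho-4\varepsilon C_0)\chi(\theta(m))[f]_A\ge\frac\rho2\chi(\theta(m))[f]_A,$$
$$\Big(\sum_j\langle f,\partial_{\xi_{\ell j}(m)}p_{m,A}\rangle^2\Big)^{1/2}\le\frac{\varepsilon C_0w_\ell}{\sqrt{N_\ell}}\chi(\theta(m))[f]_A.$$
For proper $A$, both bounds are immediate from (4). The same bounds hold for $g$. By (2) and the Cauchy–Schwarz inequality, the sum of these terms is at most
$$\chi(\theta(m))\chi(\tilde\theta(m'))[f]_A[g]_B\sum_\ell\frac{r_\ell^{|m-m'|}}{N_\ell}\Big(-\frac{\rho^2w_\ell}8+\varepsilon^2C_0^2w_\ell^2\Big)\le0.$$
Thus $F'\le0$, and $Efg\le F(1)\le F(0)$. ∎

We now turn the array into a stationary scalar sequence. Write $\partial_A=\prod_{a\in A}\partial_a$ and $\partial=\partial_1\cdots\partial_d$. The *primitive* of a balanced function $\psi$ is $\Psi(x)=\int_{[0,x]}\psi$. It vanishes off $D$, and $\partial\Psi=\psi$ in the weak sense.

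**Lemma 2.4.** *There is a constant $C_1=C_1(\alpha,d,M)$ with the following property. Let $\mathcal G$ be the set of smooth functions $G$ on $(0,1)^d$ that satisfy $G\ge1/C_1$ and $|\partial_AG|\le C_1$ on $D$, for every $A$. Any systems and weights as above yield a family of sequences, indexed by $\mu$, which satisfy (A), and which satisfy (B) if all the systems are flat. The corresponding laws of $\mathbf X_1$ obey*
$$P_\mu(K)=P_0(K)+\sum_\ell w_\ell\sum_{j\ge1}\sin\mu_{\ell j}\int_K\partial(G\Psi_{\ell j})\tag{6}$$
*for some $G\in\mathcal G$ that does not depend on $\mu$.*

**Proof.** Replace each function $\psi$ in the systems by
$$\psi^*(v)=\psi(v_1^d,\dots,v_d^d)\prod_av_a^{d-1}.$$
The new functions are balanced, with $\alpha/d$ in place of $\alpha$. They still satisfy (1), and $\int_{[0,v]}\psi^*=d^{-d}\Psi(v_1^d,\dots,v_d^d)$. Build the array of Lemma 2.3 from them, and set
$$X_i=\Big(\max_{1\le a\le d}V_a^{(i-(a-1)k)}\Big)^d.\tag{7}$$
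The sequence is strictly stationary. It is NA, because each $V_a^{(m)}$ enters only one $X_i$.

If the $V_a^{(m)}$ were independent and uniform, the $X_i$ would be so as well. Conditioning on $\omega$ and comparing densities, we see that $X_1$ has a density bounded by $(1+\rho)^d$. The vector $\mathbf X_1$ involves $2d-1$ blocks. In the flat case it therefore has a density bounded by $(1+\rho d^2+\varepsilon)^{2d-1}$. We choose $\rho$ so that both bounds are at most $M$.

The vector $\mathbf X_1$ involves all coordinates of $V^{(1)}$, but only a proper subset of the coordinates of each other block. Hence
$$\Pr(\mathbf X_1\le x\mid\omega)=\Pr\big(V^{(1)}\le(x_1^{1/d},\dots,x_d^{1/d})\mid\omega\big)\,Y(x),$$
where $Y$ is a product of $2d-2$ distribution functions of marginals (4). In particular, $Y$ depends on the environment only through $\theta$. It is a polynomial in the $x_a^{1/d}$, with degree and coefficients bounded in terms of $d$, and $Y\ge(\alpha/4)^{d-1}$ on $D$.

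For a standard normal $\xi$ we have $E\sin(\xi+\mu)=e^{-1/2}\sin\mu$. Taking expectations, we find that $P_\mu-P_0$ has distribution function $G\sum_{\ell,j}w_\ell\sin\mu_{\ell j}\Psi_{\ell j}$, where
$$G(x)=\varepsilon d^{-d}e^{-1/2}E[\chi(\theta(1))Y(x)].$$
This function belongs to $\mathcal G$ for a suitable $C_1$. Differentiation gives (6). The differentiated series converges in $L^1$, since $\|\partial(G\Psi)\|_1\le C\|\psi\|_1$ and $\sum_{j\ge1}\|\psi_{\ell j}\|_1\le1$. ∎

## 3 Uniform strong convergence rates for $\hat P_n$

We use two facts about convex sets. First, for a convex $K\subset\mathbb R^d$, the points of $I^d$ within distance $\delta$ of the boundary of $K$ have volume at most $C\delta$, uniformly in $K$. Second, for $m\ge2$, the nonempty compact convex subsets of a bounded set in $\mathbb R^m$ have a Hausdorff $\delta$-net of cardinality at most $\exp(C\delta^{-(m-1)/2})$ (Bronshtein [1]). For $m=1$, a net of cardinality $C\delta^{-2}$ suffices.

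**Lemma 3.1.** *Suppose (B) holds and $0<\delta<1/2$. In each case below there is a finite, nonrandom $\mathcal F\subset\mathcal D$ with $\log|\mathcal F|\le C\nu$ such that*
$$\|\hat P_n-P\|_{\mathcal K}\le Cr\max_{f\in\mathcal F}|(\hat P_n-P)f|+C\delta .$$

| $\mathcal K$ | $r$ | $\nu$ |
|---|---|---|
| one set in $\mathcal C$ | $1/\delta$ | $1$ |
| $\mathcal H$, or $\mathcal C$ with $d=2$ | $1/\delta$ | $\log(1/\delta)$ |
| $\mathcal C$ with $d\ge3$ | $1/\delta$ | $\delta^{-(d-2)/2}$ |
| $\mathcal L$ | $1$ | $\delta^{-(d-1)}$ |
| $\mathcal C\cap\mathcal L$ | $1$ | $\delta^{-(d-1)/2}$ |

**Proof.** For each nonempty $K\in\mathcal K$ we find functions $g_-\le1_K\le g_+$ on $I^d$ with $\int(g_+-g_-)\le C\delta$. By (B),
$$|\hat P_n(K)-P(K)|\le\max_\pm|(\hat P_n-P)g_\pm|+C\delta.$$
It then suffices that each $g_\pm$ be a constant plus a linear combination of members of $\mathcal F$, with absolute coefficients summing to at most $Cr$. Put $\kappa(t)=\min(1,\max(0,t))$.

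*One convex set.* Take $g_+=\kappa(1-\operatorname{dist}(x,K)/\delta)$ and $g_-=\kappa(\operatorname{dist}(x,\mathbb R^d\setminus K)/\delta)$. These functions are $1/\delta$-Lipschitz. Any such $g$ is the difference of the increasing functions $g+\delta^{-1}\sum x_a$ and $\delta^{-1}\sum x_a$, whose oscillations are at most $C/\delta$.

*Half-spaces.* Write $K=\{x\in I^d:L(x)\le0\}$, where $L$ is affine with unit gradient and $|L(0)|\le\sqrt d$. There is a fixed family of at most $C\delta^{-d}$ such functions containing an $L'$ with $|L-L'|\le\delta$ on $I^d$. Take $g_+=\kappa(2-L'/\delta)$ and $g_-=\kappa(-1-L'/\delta)$, and decompose them as above.

*Convex sets.* Let $e=d^{-1/2}(1,\dots,1)$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. For $0\le l\le\lceil\sqrt d/\delta\rceil$ put
$$S_l=\{x:|e\cdot x-l\delta|\le\delta\},\qquad\tau_l(x)=\kappa(1-|e\cdot x/\delta-l|).$$
The $\tau_l$ sum to one on $I^d$. Let $\mathcal W$ be a $\delta$-net for the nonempty compact convex subsets of $\Pi(I^d)$. As $e^\perp$ has dimension $d-1$, we can take $\log|\mathcal W|\le C\nu$. For $W\in\mathcal W$ define
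$$f_{l,W}(x)=\tau_l(x)\,\kappa\big(2-\operatorname{dist}(\Pi x,W)/\delta\big).$$
This function is $2/\delta$-Lipschitz and vanishes off $S_l$. The increasing function
$$u_l(x)=4\sqrt d\,\kappa\big((e\cdot x/\delta-l+1)/2\big)$$
has all partial derivatives equal to $2/\delta$ inside $S_l$. So $f_{l,W}+u_l$ is increasing, and $f_{l,W}/(1+4\sqrt d)\in\mathcal D$. These normalized functions form $\mathcal F$.

For each $l$ with $K\cap S_l\ne\emptyset$, choose $W_l\in\mathcal W$ within distance $\delta$ of $\Pi(K\cap S_l)$. Let $g_K$ be the sum of the corresponding $f_{l,W_l}$. Then
$$1_K\le g_K\le1_{\{\operatorname{dist}(\cdot,K)\le4\delta\}}.$$
Indeed, if $f_{l,W_l}(x)>0$, some $x'\in K$ satisfies $|\Pi(x-x')|\le3\delta$ and $|e\cdot(x-x')|\le2\delta$.

Let $K'$ be the convex set of centers of closed balls of radius $4\delta$ contained in $K$. Take $g_+=g_K$ and $g_-=g_{K'}$, where $g_\emptyset=0$. Each is a sum of at most $C/\delta$ terms, and they differ only within distance $4\delta$ of the boundary of $K$.

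*Lower sets.* Put $q=\lceil\sqrt d/\delta\rceil$. A nonempty lower set is within Hausdorff distance $\delta$ of its trace on the grid $\{0,1/q,\dots,1\}^d$. Each two-dimensional section of the trace is a staircase, so there are at most $4^{(q+1)^{d-1}}$ traces. Together with Bronshtein's bound, this gives $\delta$-nets of logarithmic cardinality at most $C\nu$ for both $\mathcal L$ and $\mathcal C\cap\mathcal L$.

If a member $W$ of the net is within distance $\delta$ of $K$, let $g_\pm$ be the indicators of $W-[0,\infty)^d\pm\delta(1,\dots,1)$. They are decreasing and bracket $1_K$ on $I^d$. Shifting one coordinate at a time gives $\int(g_+-g_-)\le2d\delta$. ∎

**Theorem 3.1.** *Suppose (B) holds. For $\mathcal K=\mathcal H$, and for $\mathcal K=\mathcal C$ with $d=2$, put $a_n=(\log n/n)^{1/4}$. For $\mathcal C$ with $d\ge3$, for $\mathcal L$, and for $\mathcal C\cap\mathcal L$, put $a_n=n^{-\gamma(\mathcal K)}$. Then*
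$$E\|\hat P_n-P\|_{\mathcal K}\le Ca_n\qquad\text{and}\qquad\|\hat P_n-P\|_{\mathcal K}=O(a_n)\quad a.s.$$
*Moreover, $E|\hat P_n(K)-P(K)|^2\le Cn^{-1/2}$ for every $K\in\mathcal C$.*

**Proof.** We may assume that $n$ is large. By Lemmas 2.1 and 3.1, outside an event of probability at most $e^{-t}$,
$$\|\hat P_n-P\|_{\mathcal K}\le Cr\sqrt{(\nu+t)/n}+C\delta.$$
Take $\delta=a_n$. For each of the four classes, $r\sqrt{\nu/n}\le C\delta$ and $\nu\ge c\log n$. Integration in $t$ gives the bound in the mean. The choice $t=2\log n$ and the Borel–Cantelli lemma give the strong rate. For a single set, take $\delta=n^{-1/4}$ and integrate in $t$. ∎

## 4 Lower bounds on convergence rates for arbitrary estimators

We say that a system *$\Delta$-separates* $\mathcal K$ if there is a finite $\mathcal K_0\subset\mathcal K$ such that, for all $G\in\mathcal G$ and $z\in\mathbb R^J$,
$$\max_{K\in\mathcal K_0}\Big|\sum_{j=1}^Jz_j\int_K\partial(G\Psi_j)\Big|\ge\frac\Delta J\sum_{j=1}^J|z_j|.\tag{8}$$

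**Lemma 4.1.** *Fix $\alpha$. Suppose that, for every large $n$, some $n$-system $\Delta_n$-separates $\mathcal K$, where $\Delta_n>0$. Let $T_n$ be any estimators.*

*(i) For every large $n$, there is a sequence satisfying (A) for which $E\|T_n-P\|_{\mathcal K}\ge c\Delta_n$.*

*(ii) For any positive numbers $\epsilon_n\to0$, there is a single sequence satisfying (A) for which*
$$\limsup_{n\to\infty}\frac{\|T_n-P\|_{\mathcal K}}{\epsilon_n\Delta_n}=\infty\quad a.s.$$

*If the systems are flat, these sequences satisfy (B).*

**Proof.** Apply Lemma 2.4, with the $\mu_{\ell j}$ independent and uniform on $[-1,1]$. Suppose that the $\ell$th system is the given $n$-system. We claim that, under the joint law of the parameters and the data,
$$\Pr\big(\|T_n-P_\mu\|_{\mathcal K_0}\le t\,w_\ell\Delta_n\big)\le15\sqrt t,\qquad t>0.\tag{9}$$

Condition on the parameters of the other systems, and write $\mu\in[-1,1]^J$ for those of the $\ell$th. By (7), the sample involves $L\le2n$ consecutive blocks. It depends on $\mu$ only through the variables $\xi_{\ell j}(m)+\mu_j$ of these blocks.

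The inverse of the $L\times L$ matrix $(r_\ell^{|m-m'|})$ has sum of entries
$$\sigma^2=1+(L-1)\frac{1-r_\ell}{1+r_\ell}\le3,$$
as follows from the autoregressive representation of $\xi_{\ell j}$. The likelihood ratio of these Gaussian variables under $\mu$, relative to $\mu=0$, therefore has second moment $\exp(\sigma^2\sum\mu_j^2)\le e^{3J}$ under $\mu=0$.

For a fixed sample, let $\mathcal S$ be the set of $\mu$ for which the event in (9) occurs. On $[-1,1]$ we have $|\sin x-\sin y|\ge|x-y|/2$. By (6) and (8), the $\ell^1$-diameter of $\mathcal S$ is thus at most $4tJ$. Its prior probability is at most
$$\frac{(8tJ)^J}{2^JJ!}\le(4et)^J.$$
Change measure to $\mu=0$ and apply the Cauchy–Schwarz inequality. The probability in (9) is then at most $(4e^4t)^{J/2}$. It is also at most one, and $2e^2<15$, so (9) follows.

For (i), use one system with weight one, and take $t=1/900$. The prior mean of the risk is then at least $\Delta_n/1800$.

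For (ii), choose large $n_1<n_2<\cdots$ with $\epsilon_{n_\ell}\le8^{-\ell}$. Use the $n_\ell$-systems with weights $w_\ell=2^{-\ell}$, and apply (9) with $t=2^{-\ell}$. By the Borel–Cantelli lemma, almost surely
$$\|T_{n_\ell}-P_\mu\|_{\mathcal K}>4^{-\ell}\Delta_{n_\ell}\ge2^\ell\epsilon_{n_\ell}\Delta_{n_\ell}$$
for all large $\ell$. By Fubini's theorem, this holds almost surely for some fixed value of all the parameters. ∎

We now construct the systems. Write $x=(y,x_d)$ with $y\in\mathbb R^{d-1}$. Let $\varphi$ be a function on a closed cube $\Lambda\subset\mathbb R^{d-1}$ whose graph lies in the interior of $D$. Assume that $\varphi$ is a polynomial, or that $d=2$ and $\varphi$ is Lipschitz. Assume also that each $\partial_a\varphi$ has constant sign and is bounded away from zero, almost everywhere on $\Lambda$.

Fix a smooth $\eta\ge0$, not identically zero, with compact support in $(0,1)^{d-1}$. Fix a smooth $\beta$ with compact support in $(-1,1)$ and $\beta^{(d-1)}(0)=1$. Divide $\Lambda$ into $J$ congruent cubes $\Lambda_j$ of side $b$, and let $\eta_j$ be $\eta$ rescaled to $\Lambda_j$. Put
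$$\Psi_j(x)=\delta^d\,\eta_j(y)\,\beta\Big(\frac{x_d-\varphi(y)}\delta\Big),\qquad\psi_j=\partial\Psi_j.\tag{10}$$
These functions are supported in $E_j=\{x:y\in\Lambda_j,\ |x_d-\varphi(y)|<\delta\}$. Let $E_*=\bigcup_jE_j$.

**Lemma 4.2.** *If $\delta/b$ is smaller than a suitable constant, the $\psi_j$ are balanced and $\sum_j|\psi_j|\le C1_{E_*}$. In addition, for every upper set $U$ and every $G\in\mathcal G$:*

*(i) $\sum_j(\int_U\psi_j)^2\le C\delta^2b^{d-1}$.*

*(ii) If $\partial_1\varphi>0$, then $\sum_j(\int_U\psi_j)^2\le C\delta^4b^{d-2}$.*

*(iii) The integral of $\partial(G\Psi_j)$ over $E_j$ is zero. Its integral $\lambda_j$ over $E_j\cap\{x_d\le\varphi(y)\}$ satisfies $|\lambda_j|\ge c\delta/J$.*

**Proof.** The $\Psi_j$ have disjoint compact supports inside $D$, and $|\partial_A\Psi_j|\le C\delta^{d-|A|}$. This gives the first assertions and the vanishing integral in (iii). As $|E_j|=2\delta b^{d-1}$ and $Jb^{d-1}=|\Lambda|$, it also gives (i).

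For (ii), let $z=(x_2,\dots,x_d)$. The section of $U$ at $z$ is an interval with endpoints $u(z)$ and $1$, where $u$ is decreasing; we put $u(z)=1$ if the section is empty. Integration in $x_1$ gives
$$\int_U\psi_j=-\int(\partial_2\cdots\partial_d\Psi_j)(u(z),z)\,dz,$$
and the integrand is bounded by $C\delta$.

Fix $x_2,\dots,x_{d-1}$. Wherever it is defined, the function
$$x_d\longmapsto x_d-\varphi(u(z),x_2,\dots,x_{d-1})$$
increases at least as fast as $x_d$. So the values of $x_d$ for which $(u(z),z)\in E_*$ lie in an interval of length $2\delta$. Since the supports are disjoint, $\sum_j|\int_U\psi_j|\le C\delta^2$. For a single $j$, the variables $x_2,\dots,x_{d-1}$ are confined to a cube of side $b$, so $|\int_U\psi_j|\le C\delta^2b^{d-2}$. The product of these two bounds gives (ii).

For (iii), integration in $x_d$ gives
$$\lambda_j=\int_{\Lambda_j}\big[\partial_1\cdots\partial_{d-1}(G\Psi_j)\big](y,\varphi(y))\,dy.$$
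The term containing $\beta^{(d-1)}(0)$ is $\delta\,G\eta_j\prod_{a<d}(-\partial_a\varphi)$. It has constant sign, and its integral has modulus at least $c\delta b^{d-1}$. Every other term is $O(\delta^2/b)$, uniformly in $G\in\mathcal G$. This proves (iii) when $\delta/b$ is small. ∎

**Theorem 4.1.** *Let $\mathcal K$ be one of $\mathcal H,\mathcal C,\mathcal L,\mathcal C\cap\mathcal L$, and let $\gamma$ be $\frac14,\frac2{d+6},\frac1{d+1},\frac2{d+3}$, respectively. Then $R_n(\mathcal K)\ge cn^{-\gamma}$ for all large $n$. Moreover, for any estimators $T_n$ and any positive $\epsilon_n\to0$, there is a sequence satisfying (B) such that*
$$\limsup_{n\to\infty}\frac{\|T_n-P\|_{\mathcal K}}{\epsilon_nn^{-\gamma}}=\infty\quad a.s.\tag{11}$$

**Proof.** Take $\alpha=1/8$, $\Lambda=[1/4,1/2]^{d-1}$ and $\delta=n^{-\gamma}$. Let $m_1(y)$ and $m_2(y)$ be the averages of the $y_a$ and of the $y_a^2$. Choose $\varphi$ and $b$ as in the table, where $C_2$ is a large constant. In the last three rows, $b$ is increased by a factor of at most two so that $1/(4b)$ is an integer.

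| $\mathcal K$ | $\varphi$ | $b$ | Bound on $\sum_j(\int_U\psi_j)^2$ from Lemma 4.2 |
|---|---|---|---|
| $\mathcal H$ | $m_1$ | $1/4$ | $C\delta^4$, by (ii) |
| $\mathcal C$ | $\frac14+m_1-\frac12m_2$ | $C_2\sqrt\delta$ | $C\delta^{(d+6)/2}$, by (ii) |
| $\mathcal L$ | $1-\frac12(m_1+m_2)$ | $C_2\delta$ | $C\delta^{d+1}$, by (i) |
| $\mathcal C\cap\mathcal L$ | $1-\frac12(m_1+m_2)$ | $C_2\sqrt\delta$ | $C\delta^{(d+3)/2}$, by (i) |

Every entry in the last column equals $C/n$. After multiplication by a small constant, the $\psi_j$ therefore form a flat $n$-system. By Lemma 4.1, it remains to show that this system $c\delta$-separates $\mathcal K$.

For $\mathcal H$ we have $J=1$, and Lemma 4.2 (iii) applies to the set $\{x_d\le m_1(y)\}$.

For the other classes we use the familiar sets with small bumps on their boundaries, as in [1, 2]. Fix a smooth $\bar\eta\ge0$ with compact support in $(0,1)^{d-1}$, equal to one on the support of $\eta$. Let $\bar\eta_j$ be its rescaling to $\Lambda_j$. For $\mathcal J\subset\{1,\dots,J\}$ put
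$$\varphi_{\mathcal J}=\varphi+\delta\sum_{j\notin\mathcal J}\bar\eta_j,\qquad K_{\mathcal J}=\{x\in I^d:x_d\le\varphi_{\mathcal J}(y)\}.$$
The added sum has first derivatives $O(\delta/b)$ and second derivatives $O(\delta/b^2)$. Take $C_2$ and then $n$ large. Then $\varphi_{\mathcal J}$ is concave on $I^{d-1}$ in the second and fourth rows, and decreasing in the third and fourth. So $K_{\mathcal J}\in\mathcal K$.

By Lemma 4.2 (iii), $\int_{K_{\mathcal J}}\partial(G\Psi_j)$ equals $\lambda_j$ if $j\in\mathcal J$, and zero otherwise. Finally,
$$\max_{\mathcal J}\Big|\sum_{j\in\mathcal J}z_j\lambda_j\Big|\ge\frac12\sum_j|z_j\lambda_j|\ge\frac{c\delta}J\sum_j|z_j|,$$
which is (8). ∎

The next theorem identifies the planar convex bodies to which the exponent of [7] extends.

**Theorem 4.2.** *Let $d=2$, and let $K\subsetneq I^2$ be a convex body. As $n\to\infty$,*
$$R_n(\{K\})\asymp\begin{cases}n^{-1/2}&\text{if $K$ is order-convex,}\\ n^{-1/4}&\text{otherwise.}\end{cases}$$
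*The estimator $\hat P_n(K)$ attains both rates. In the second case, the assertion (11) also holds with $\mathcal K=\{K\}$ and $\gamma=1/4$.*

**Proof.** Suppose first that $K$ is not order-convex. The upper bound is in Theorem 3.1.

A convex body is the intersection of its supporting half-planes at those boundary points where the supporting line is unique [11, Theorem 18.8]. A half-plane bounded by a vertical line, or by a line of nonpositive slope, is order-convex. Intersections preserve order-convexity. Hence some boundary point $x^0$ of $K$ has a unique supporting line, with slope in $(0,\infty)$. This point lies in $(0,1)^2$, since otherwise a side of the square would be a second supporting line.

Near $x^0$, the set $K$ is the region below a concave function $\varphi$, or above a convex one. This function is differentiable at $x_1^0$ with positive derivative. Its one-sided derivatives therefore lie between two positive constants on a small interval $\Lambda$ around $x^0_1$.

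Choose $\alpha$ so that the graph over $\Lambda$ lies in the interior of $D$. Apply Lemma 4.2 with $J=1$ and $\delta=n^{-1/4}$. For large $n$, a constant multiple of $\psi_1$ is a flat $n$-system that $c\delta$-separates $\{K\}$. Lemma 4.1 gives both lower bounds.

Now suppose that $K$ is order-convex, and let $U=(K+[0,\infty)^2)\cap I^2$. Both $U$ and $U\setminus K$ are upper sets, so $1_K\in\mathcal D$. Lemma 2.1 gives the upper bound.

For the lower bound we use independent samples. We claim that some bounded probability density $q$ on $I$ has $\int_Kq\otimes q\ne|K|$. Otherwise, polarization gives
$$1_K(x_1,x_2)+1_K(x_2,x_1)=2|K|>0\quad\text{almost everywhere.}$$
The closed set $K$ and its reflection then cover $I^2$. So $K$ contains $(0,0)$ and $(1,1)$, and order-convexity forces $K=I^2$, which is excluded.

Put $q_t=1+t(q-1)$. The polynomial $t\mapsto\int_Kq_t\otimes q_t$ is not constant. Choose $t_0\in(0,1/2)$ at which its derivative is nonzero, and so small that $q_t^2\le M$ for $0\le t\le2t_0$. For large $n$, independent samples from $q_{t_0}$ and $q_{t_0+n^{-1/2}}$ satisfy (B). Their $n$-fold laws have bounded $\chi^2$-divergence, and their values of $P(K)$ differ by at least $cn^{-1/2}$. Le Cam's two-point inequality completes the proof. ∎

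Finally, we show that a bound on the marginal density is not enough.

**Theorem 4.3.** *Put $\vartheta=\Pr(X_1<X_{k+1})$. For all large $n$,*
$$\inf_{T_n}\ \sup_{\text{(A)}}\ E|T_n-\vartheta|\ge c.$$
*Moreover, for any estimators $T_n$ and any positive $\epsilon_n\to0$, there is a sequence satisfying (A) for which $\limsup_n|T_n-\vartheta|/\epsilon_n=\infty$ almost surely.*

**Proof.** Apply Lemma 4.2 with $d=2$, $\alpha=1/8$, $\Lambda=[1/4,1/2]$, $\varphi(y)=y$, $J=1$ and $\delta=n^{-1/2}$. Let $q=(2/\delta)1_{E_1}$ be the uniform density on $E_1$. Its marginals $q_1,q_2$ are bounded by $4$. The function
$$\psi_0=(q-q_1\otimes q_2)/16$$
is balanced, and $1+\psi_0\ge1_{E_1}/(8\delta)$.

For a small constant $c_0$, the family $(\psi_0;c_0\psi_1/\delta)$ thus satisfies the first condition in (1). It satisfies the second as well, since $|\int_U\psi_1/\delta|\le C\delta$ by Lemma 4.2 (ii). By part (iii), this $n$-system $c$-separates the class consisting of the set $\{x_1<x_2\}$. Apply Lemma 4.1 with $\Delta_n=c$. ∎

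## 5 Concluding Remarks

Without covariance conditions, negative association preserves the independent exponent on quadrants. Among planar convex bodies, it does so exactly on the order-convex ones. For instance, under (B) with $d=2$ and $k=1$, the probability $\Pr(X_1+X_2\le1)$ has minimax rate $n^{-1/2}$, whereas $\Pr(X_1<X_2)$ has minimax rate $n^{-1/4}$.

As $\hat P_n$ is unbiased, Theorems 3.1 and 4.2 have a further consequence. In this model, the largest possible variance of the number of ascents in $X_1,\dots,X_n$ has exact order $n^{3/2}$. This holds for every $M>1$, however close to one.

For lower sets, the upper bound uses a union bound at a single scale. Theorem 4.1 shows that it is nevertheless optimal, so the gain that chaining provides for independent samples is not available under (B).

We have not determined whether the factor $(\log n)^{1/4}$ is needed for half-spaces and for planar convex sets. Our lower bounds also make no claim for the smaller models obtained by prescribing a decay rate for the covariances, such as those used in [7] for the limit covariance function.

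## References

[1] Bronshtein, E. M. (1976), ε-entropy of convex sets and functions. *Siberian Math. J.*, 17, 393–398.

[2] Dudley, R. M. (1999), *Uniform Central Limit Theorems*. Cambridge University Press.

[3] Garg, M. and Dewan, I. (2015), On asymptotic behavior of U-statistics for associated random variables. arXiv:1501.00868.

[4] Gnewuch, M., Wnuk, M. and Hebbinghaus, N. (2019), On negatively dependent sampling schemes, variance reduction, and probabilistic upper discrepancy bounds. arXiv:1904.10796.

[5] Henriques, C. and Oliveira, P. E. (2003), Estimation of a two-dimensional distribution function under association. *J. Statist. Plann. Inference*, 113, 137–150.

[6] Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

[7] Jabbari, H. and Azarnoosh, H. A. (2006), Almost sure convergence rates for the estimation of a covariance operator for negatively associated samples. *J. Iranian Statist. Soc.*, 5, 53–67.

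[8] Joag-Dev, K. and Proschan, F. (1983), Negative association of random variables with applications. *Ann. Statist.*, 11, 286–295.

[9] Niederreiter, H. and Wills, J. M. (1975), Diskrepanz und Distanz von Maßen bezüglich konvexer und Jordanscher Mengen. *Math. Z.*, 144, 125–134.

[10] Pitt, L. D. (1982), Positively correlated normal variables are associated. *Ann. Probab.*, 10, 496–499.

[11] Rockafellar, R. T. (1970), *Convex Analysis*. Princeton University Press.

[12] Stute, W. (1977), Convergence rates for the isotrope discrepancy. *Ann. Probab.*, 5, 707–723.

[13] Wright, F. T. (1981), The empirical discrepancy over lower layers and a related law of large numbers. *Ann. Probab.*, 9, 323–329.
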